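# A Counterexample and a Short Convergence Proof for a Proximal Alternating Direction Method for Weakly Coupled Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Han (2013) stated that their proximal alternating direction method converges for every monotone weakly coupled variational inequality that has a primal-dual solution. We show that this statement is false: on one linear problem in four unknowns, the method diverges for all admissible parameters. We then add a single term to the correction step, keeping the subproblems, the step size and the condition on the parameters. A short, self-contained proof shows that the modified method converges if a primal-dual solution exists and the mapping is continuous and monotone on the product of the two constraint sets. The same estimates prove convergence of the unmodified method if, in addition, the mapping is monotone block by block, or is strongly monotone in the first block and the proximal matrix is large enough.

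**Key words:** *alternating direction method, weakly coupled variational inequality, contraction method, counterexample*

**Mathematics Subject Classification:** *65K05, 65K10, 49J40*

## 1 Introduction

Fix nonempty closed convex sets $X\subseteq R^n$ and $Y\subseteq R^m$, continuous mappings $h:R^n\to R^n$ and $g:R^{n+m}\to R^m$, matrices $G\in R^{n\times m}$, $A\in R^{r\times n}$, $B\in R^{r\times m}$, and a vector $b\in R^r$. For $u=(x,y)$, write
$$F(u)=\begin{pmatrix}h(x)+Gy\\ g(x,y)\end{pmatrix},\qquad \Omega=\{u\in X\times Y\mid Ax+By=b\}.$$
The weakly coupled variational inequality (VI) asks for $u^*\in\Omega$ with $(u-u^*)^TF(u^*)\ge0$ for all $u\in\Omega$. Normalized equilibria of some two-person games are solutions of such problems [14]. We work with the primal-dual form, in which $\omega=(x,y,\lambda)$ ranges over $W=X\times Y\times R^r$:
$$(\omega-\omega^*)^TT(\omega^*)\ge0\quad\forall\omega\in W,\qquad 
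T(\omega)=\begin{pmatrix}h(x)+Gy-A^T\lambda\\ g(x,y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.1}$$
The set of $\omega^*\in W$ satisfying (1.1) is denoted by $W^*$.

For separable problems, the alternating direction method [7] and its proximal versions [9], [15] are well understood. Convergence is also known for two-block convex minimization with a quadratic coupling term [4]. For games, Börgens and Kanzow [1] showed that the direct extension can fail with two players. They obtained convergence from partial strong monotonicity, a partial Lipschitz condition and large regularization parameters.

Xu and Han [14] proposed a proximal alternating direction method (PADM) for (1.1). Their main result, Theorem 4.1, asserts that it converges whenever $F$ is monotone on $\Omega$ and $W^*\ne\emptyset$. **That theorem is false as stated, so we do not prove it in its published form.** It fails even when $F$ is monotone on the whole space. We prove the following instead.

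- There is a monotone linear problem on which the PADM diverges for all admissible parameters. No other choice of nonnegative step sizes makes it converge (Theorem 5.1).
- If one term is added to the update of $x$, the method converges from every starting point. The assumptions are those of [14], with monotonicity required on $X\times Y$ (Theorem 4.1(a)). Monotonicity on $\Omega$ alone does not even make the subproblems solvable (Example 2).
- The proof in [14] interprets monotonicity as two separate inequalities, one for each block. If these hold on $X\times Y$, the conclusion of [14] is true for the unmodified PADM. It is also true if $F$ is strongly monotone in $x$ and the proximal matrix is large enough (Theorem 4.1(b)).

The convergence proof writes the three substeps as one VI, tests it at a solution, and expands a square. These ideas have known sources. The auxiliary multiplier is that of He and Yuan [11]. Correcting along the residual of a nonsymmetric proximal step goes back at least to Solodov and Tseng [13] and He and Yuan [10]. The closest general results are those of Latafat and Patrinos [12], Giselsson [8], and Bùi and Combettes [2], and our modified direction is the one their schemes prescribe. What we add on this side is a direct verification that the step size and parameter condition of [14] suffice. Disproving convergence by an eigenvalue of a linear example follows [3]. We know of no earlier counterexample to the theorem of [14].

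Section 2 states both methods. Sections 3 and 4 contain the contractive properties and the convergence theorem. The counterexamples are in Section 5, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_P^2=z^TPz$, and $P\succ0$ for a symmetric positive definite matrix $P$.

## 2 The Method

Choose $Q\succ0$ of order $m$ and $H\succ0$ of order $r$, and let
$$M=\operatorname{diag}(I,\ Q+B^THB,\ H^{-1}).$$
The following conditions are in force in Sections 2–4.

**Assumption:**

(1) $(u-u')^T(F(u)-F(u'))\ge0$ for all $u,u'\in X\times Y$;

(2) $W^*\neq\emptyset$;

(3) $2Q+B^THB-G^TG\succ0$.

Condition (3) is the requirement of [14, Remark 2].

**The PADM and the modified PADM:**

**Step 1.** Take any $\omega_0\in R^{n+m+r}$ and put $k=0$.

**Step 2.** Compute $\tilde x_k\in X$ such that, for all $x\in X$,
$$(x-\tilde x_k)^T\{h(\tilde x_k)+Gy_k-A^T[\lambda_k-H(A\tilde x_k+By_k-b)]+\tilde x_k-x_k\}\ge0.\tag{2.1}$$

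**Step 3.** Compute $\tilde y_k\in Y$ such that, for all $y\in Y$,
$$(y-\tilde y_k)^T\{g(\tilde x_k,\tilde y_k)-B^T[\lambda_k-H(A\tilde x_k+B\tilde y_k-b)]+Q(\tilde y_k-y_k)\}\ge0.\tag{2.2}$$

**Step 4.** Put
$$\tilde\lambda_k=\lambda_k-H(A\tilde x_k+B\tilde y_k-b),\qquad d_k=(d_x,d_y,d_\lambda)=\omega_k-\tilde\omega_k.\tag{2.3}$$
Stop if $d_k=0$.

**Step 5.** Put $\alpha_k=\phi_k/\|d_k\|_M^2$, where
$$\phi_k=\tfrac14\|d_x\|^2+\tfrac12\|d_\lambda\|^2_{H^{-1}}+\tfrac12\|d_y\|^2_{2Q+B^THB-G^TG}+\tfrac12\|A\tilde x_k+By_k-b\|_H^2,\tag{2.4}$$
and let $p_k=(d_x-Gd_y,\ d_y,\ d_\lambda)$. The next iterate is
$$\omega_{k+1}=\omega_k-\alpha_kd_k\qquad\text{(PADM of [14])},\tag{2.5}$$
or
$$\omega_{k+1}=\omega_k-\alpha_kp_k\qquad\text{(modified PADM)}.\tag{2.6}$$

**Step 6.** Increase $k$ by one and return to Step 2.

**Remark 1:** The only change in (2.6) is that $\alpha_kG(y_k-\tilde y_k)$ is added to $x_{k+1}$.

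**Remark 2:** A VI with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [6, Theorem 2.3.3]. By Assumption (1), this applies to (2.1) and (2.2). If $d_k=0$, then (2.1)–(2.3) say that $\omega_k\in W^*$. We therefore assume that $d_k\ne0$ for every $k$.

For the unmodified method we need one of two further conditions.

**(B)** For all $(x,y),(x',y')\in X\times Y$,
$$(x-x')^T(h(x)+Gy-h(x')-Gy')\ge0,\qquad (y-y')^T(g(x,y)-g(x',y'))\ge0.$$

**(S)** There is $\sigma>0$ such that $2Q+B^THB+(1-1/\sigma)G^TG\succ0$ and
$$(u-u')^T(F(u)-F(u'))\ge\sigma\|x-x'\|^2\qquad\forall u,u'\in X\times Y.$$

Condition (B) is the blockwise form of monotonicity used in the proof of [14, Lemma 3.1]. For $\sigma\ge\frac12$, the matrix inequality in (S) follows from Assumption (3).

## 3 Contractive Properties

Define
$$\hat\lambda_k=\tilde\lambda_k-HBd_y,\qquad \hat\omega_k=(\tilde x_k,\tilde y_k,\hat\lambda_k)\in W.$$
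By (2.3), $A\tilde x_k+By_k-b=H^{-1}d_\lambda+Bd_y$. Substituting this into (2.4) gives
$$\phi_k=\|d_k\|_M^2+d_\lambda^TBd_y-\tfrac34\|d_x\|^2-\tfrac12\|Gd_y\|^2.\tag{3.1}$$
For $\omega^*\in W^*$ and $\tilde u_k=(\tilde x_k,\tilde y_k)$, we abbreviate
$$r_k=\|\omega_k-\omega^*\|_M,\qquad \Delta_k=(\tilde u_k-u^*)^T(F(\tilde u_k)-F(u^*))\ge0,\qquad z_k=\|d_x-Gd_y\|^2.$$

**Lemma 3.1.** *We have*
$$(\omega-\hat\omega_k)^T\big(T(\hat\omega_k)-Mp_k\big)\ge0\qquad\forall\omega\in W.\tag{3.2}$$
*Consequently, for every $\omega^*\in W^*$,*
$$(\omega_k-\omega^*)^TMp_k\ge\Delta_k+\phi_k+\tfrac14\|d_x\|^2+\tfrac12z_k.\tag{3.3}$$

*Proof.* The square brackets in (2.1) and (2.2) equal $\hat\lambda_k$ and $\hat\lambda_k+HBd_y$, respectively. Hence the two expressions in braces are the first two blocks of $T(\hat\omega_k)-Mp_k$. The third block is zero by (2.3). This proves (3.2).

Take $\omega=\omega^*$ in (3.2). The terms of $T$ involving $A$ and $B$ form a skew-symmetric linear map, so
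$$(\hat\omega_k-\omega^*)^TMp_k\ge(\hat\omega_k-\omega^*)^TT(\hat\omega_k)=\Delta_k+(\hat\omega_k-\omega^*)^TT(\omega^*)\ge\Delta_k.$$
Since $\omega_k-\hat\omega_k=(d_x,d_y,d_\lambda+HBd_y)$, identity (3.1) gives
$$(\omega_k-\hat\omega_k)^TMp_k=\|d_k\|_M^2-d_x^TGd_y+d_\lambda^TBd_y=\phi_k+\tfrac14\|d_x\|^2+\tfrac12z_k.$$
The sum of these two relations is (3.3). □

**Lemma 3.2.** *There is $c\in(0,\frac12]$, independent of $k$, such that $c\le\alpha_k\le\frac32$. Moreover, $(\alpha_k-1)z_k\le\frac14\phi_k$.*

*Proof.* By Assumption (3), the first three terms of (2.4) form a positive definite quadratic form in $d_k$. This gives $c$. Next, $2d_\lambda^TBd_y\le\|d_\lambda\|_{H^{-1}}^2+\|Bd_y\|_H^2\le\|d_k\|_M^2$, so (3.1) yields
$$0\le z_k\le2\|d_x\|^2+2\|Gd_y\|^2\le6\|d_k\|_M^2-4\phi_k=(6-4\alpha_k)\|d_k\|_M^2.$$
Thus $\alpha_k\le\frac32$. The last claim is trivial if $\alpha_k\le1$. If $\alpha_k>1$, it follows from $(\alpha_k-1)(6-4\alpha_k)\le\frac14$ and $\|d_k\|_M^2\le\phi_k$. □

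**Theorem 3.3.** *Let $\omega^*\in W^*$. The modified PADM satisfies*
$$r_{k+1}^2\le r_k^2-\tfrac34\alpha_k\phi_k.\tag{3.4}$$
*With $e_k=(\tilde x_k-x^*)^TGd_y$, the unmodified PADM satisfies*
$$r_{k+1}^2\le r_k^2-\alpha_k\big(\phi_k+\|Gd_y\|^2+2\Delta_k+2e_k\big).\tag{3.5}$$

*Proof.* For (2.6), use (3.3), the bound $\|p_k\|_M^2\le\|d_k\|_M^2+z_k$, and Lemma 3.2:
$$\begin{aligned}r_{k+1}^2&\le r_k^2-\alpha_k(2\phi_k+z_k)+\alpha_k^2(\|d_k\|_M^2+z_k)\\&=r_k^2-\alpha_k\phi_k+\alpha_k(\alpha_k-1)z_k\ \le\ r_k^2-\tfrac34\alpha_k\phi_k.\end{aligned}$$
For (2.5), note that $Md_k=Mp_k+(Gd_y,0,0)$. Adding $(x_k-x^*)^TGd_y=e_k+d_x^TGd_y$ to (3.3) gives
$$(\omega_k-\omega^*)^TMd_k\ge\phi_k+\tfrac12\|Gd_y\|^2+\Delta_k+e_k.$$
Now expand $\|\omega_k-\omega^*-\alpha_kd_k\|_M^2$ and use $\alpha_k\|d_k\|_M^2=\phi_k$. □

The term $e_k$ has no fixed sign, and the modification removes it. Conditions (B) and (S) are two ways of controlling it.

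**Corollary 3.4.** *Consider the modified PADM, or the unmodified PADM under (B) or (S). Then $d_k\to0$, and $\{r_k\}$ converges for every $\omega^*\in W^*$.*

*Proof.* *Modified PADM.* Both claims follow from (3.4) and $\alpha_k\phi_k\ge c^2\|d_k\|_M^2$.

*Unmodified PADM under (S).* Here
$$2\Delta_k+2e_k\ge2\sigma\|\tilde x_k-x^*\|^2+2e_k\ge-\tfrac1{2\sigma}\|Gd_y\|^2.$$
By (2.4) and the matrix inequality in (S), the bracket in (3.5) is therefore at least $c'\|d_k\|_M^2$ for a constant $c'>0$. Both claims follow as before.

*Unmodified PADM under (B).* Apply the first inequality of (B) to $(x'+t(x-x'),y)$ and $(x',y')$, divide by $t$, and let $t\downarrow0$. This gives $(x-x')^TG(y-y')\ge0$. Exchanging $y$ and $y'$, we obtain
$$(x-x')^TG(y-y')=0\qquad\forall x,x'\in X,\ y,y'\in Y.\tag{3.6}$$
Let $v_k$ be the component of $y_k-y^*$ orthogonal to the span of $Y-Y$. Since $\tilde y_k\in Y$, it is also the corresponding component of $d_y$. Hence
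$$e_k=(\tilde x_k-x^*)^TGv_k,\qquad v_{k+1}=(1-\alpha_k)v_k.$$
If $y_0\in Y$, then $e_k=0$ for all $k$, and (3.5) finishes the proof.

For general $y_0$ we use the standard summable-error argument (cf. [5]). Since $|1-\alpha_k|\le1-c$, the numbers $\varepsilon_k=3\|Gv_k\|/c$ are summable. Also $\|\tilde x_k-x^*\|\le r_k+\|d_k\|_M$, so (3.5) gives
$$r_{k+1}^2\le r_k^2-c^2\|d_k\|_M^2+c\varepsilon_k(r_k+\|d_k\|_M)\le(r_k+\varepsilon_k)^2-\tfrac{c^2}{2}\|d_k\|_M^2.$$
Thus $r_k+\sum_{j\ge k}\varepsilon_j$ is non-increasing, and $\{r_k\}$ converges. The same inequality then shows that $d_k\to0$. □

## 4 Convergence

**Theorem 4.1.** *Under Assumptions (1)–(3), and for any starting point, $\{\omega_k\}$ converges to a point of $W^*$ in each of the following cases:*

(a) *it is generated by the modified PADM;*

(b) *it is generated by the unmodified PADM, and (B) or (S) holds.*

*Proof.* By Corollary 3.4, $\{\omega_k\}$ is bounded, $p_k\to0$ and $\omega_k-\hat\omega_k\to0$. Let $\omega^\infty$ be the limit of a subsequence of $\{\omega_k\}$. The corresponding points $\hat\omega_k\in W$ have the same limit, so $\omega^\infty\in W$. Passing to the limit in (3.2) shows that $\omega^\infty\in W^*$. By Corollary 3.4 again, $\|\omega_k-\omega^\infty\|_M$ converges. Its limit is zero, because it tends to zero along the subsequence. □

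## 5 Counterexamples

**Example 1:** Let $X=R^2$ and $Y=R$, write $x=(s,t)$, and take
$$h(x)=\begin{pmatrix}t\\-s\end{pmatrix},\quad G=\begin{pmatrix}1\\0\end{pmatrix},\quad g(x,y)=-s,\quad A=(0,\ 5),\quad B=4,\quad b=0.$$
The mapping $F(s,t,y)=(t+y,-s,-s)$ is linear and skew-symmetric, hence monotone on $R^3$. Moreover,
$$T(s,t,y,\lambda)=(t+y,\ -s-5\lambda,\ -s-4\lambda,\ 5t+4y)$$
vanishes only at the origin, so $W^*=\{0\}$. Here $Q$ and $H$ are positive numbers, and Assumption (3) reads $2Q+16H>1$.

**Theorem 5.1.** *In Example 1, let $Q,H>0$ be arbitrary and let $\omega_0=(1,0,0,0)$. For any step sizes $\alpha_k\ge0$ in (2.5), the sequence $\{\omega_k\}$ stays bounded away from the unique solution. With the step sizes of Step 5 and Assumption (3), $\|\omega_k\|\to\infty$. In particular, Theorem 4.1 of [14] is false.*

*Proof.* Put $S=Q+16H$ and $d_k=(\delta_1,\delta_2,\delta_3,\delta_4)$. Since $W=R^4$, relation (3.2) says that $T(\hat\omega_k)=Mp_k$, that is,
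$$\tilde t+\tilde y=\delta_1-\delta_3,\quad -\tilde s-5\hat\lambda=\delta_2,\quad -\tilde s-4\hat\lambda=S\delta_3,\quad 5\tilde t+4\tilde y=\delta_4/H.$$
Solve these equations for $\hat\omega_k$ and add $\omega_k-\hat\omega_k=(\delta_1,\delta_2,\delta_3,\delta_4+4H\delta_3)$. The result is
$$\omega_k=Kd_k,\qquad K=\begin{pmatrix}1&4&-5S&0\\-4&1&4&1/H\\5&0&-4&-1/H\\0&-1&S+4H&1\end{pmatrix}.$$
The trace of $K$ is $-1$, whatever $Q$ and $H$ are. So $K$ has an eigenvalue $\kappa$ with $\operatorname{Re}\kappa<0$. Choose a nonzero complex vector $w$ with $w^TK=\kappa w^T$, and let $\rho=-\operatorname{Re}(1/\kappa)>0$. Then $w^Td_k=w^T\omega_k/\kappa$, and (2.5) gives
$$|w^T\omega_{k+1}|=|1-\alpha_k/\kappa|\,|w^T\omega_k|\ge(1+\rho\alpha_k)\,|w^T\omega_k|.\tag{5.1}$$

It remains to check that $w^T\omega_0=w_1\ne0$. Suppose that $w_1=0$. Columns 1, 2 and 4 of $w^TK=\kappa w^T$ give, in turn,
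$$w_3=\tfrac45w_2,\qquad w_4=(1-\kappa)w_2,\qquad \Big((1-\kappa)^2+\frac1{5H}\Big)w_2=0.$$
Since $\operatorname{Re}(1-\kappa)>0$, the number $(1-\kappa)^2$ is not a negative real number. Hence $w_2=0$ and $w=0$, a contradiction.

By (5.1), $|w^T\omega_k|\ge|w_1|>0$ for all $k$. For the step sizes of Step 5, Lemma 3.2 improves this to $|w^T\omega_k|\ge(1+\rho c)^k|w_1|$. □

The proof also gives $|w^Td_k|\ge|w_1/\kappa|$. Hence the stopping test $\|d_k\|<\varepsilon$ of [14] is never met when $\varepsilon$ is small.

**Remark 3:** The error in [14] can be seen in a single step. In Example 1, take $Q=H=1$ and $\omega_k=(-85,4,-4,21)$. Substitution into (2.1)–(2.3) confirms that $\tilde\omega_k=(-85,4,-5,21)$. Thus
$$(\omega_k-\omega^*)^TMd_k=-68,\qquad \phi_k=16.5,$$
whereas [14, Lemma 3.2] claims that the first number is at least the second. Its proof bounds $(x_k-x^*)^T(x^*-\tilde x_k)$ from below by $-\frac14\|x_k-\tilde x_k\|^2$. This bound fails whenever $\tilde x_k=x_k\ne x^*$.

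**Example 2:** Monotonicity on $\Omega$ cannot replace Assumption (1), for either method. Given $H>0$, take
$$X=Y=R,\quad A=1,\quad B=G=b=0,\quad g=0,\quad h(x)=-(1+H)x.$$
Then $F$ vanishes on $\Omega=\{0\}\times R$, and $0\in W^*$. But (2.1) reduces to the equation $x_k+\lambda_k=0$, so Step 2 has no solution when $x_0+\lambda_0\ne0$.

## 6 Conclusions

Monotonicity and solvability do not imply convergence of the PADM of [14], and tuning $Q$, $H$ or the nonnegative step sizes does not remedy this. Under Assumptions (1)–(3), replacing $d_x$ by $d_x-Gd_y$ in the correction step restores convergence. The unmodified method converges if (B) or (S) also holds, although (3.6) shows that (B) leaves no effective coupling through $G$.

The mapping $h$ in Example 1 is not a gradient. We have not settled whether the unmodified method converges under Assumptions (1)–(3) when $F$ comes from a two-person game.
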